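# THRESHOLDS FOR FIXED EFFECTS IN DIRICHLET RANDOM EFFECTS MODELS WITH GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

We determine when a Dirichlet process random effect improves the rate of estimation of the fixed effects in a linear model, and we identify a regime in which Gibbs sampling misses the improvement. The data come from the model, the design is Gaussian and the fixed effects have a flat prior. The number $p$ of covariates, the precision $m$ and the ratio $\tau/\sigma$ of the random effect scale to the error scale grow as powers of $n$, with $p,m\ll n$. Off one boundary, we find the posterior radius up to factors $n^{o(1)}$. It is optimal, and it beats least squares by a power of $n$ exactly when $\tau/\sigma\gg\max(m^{1/3},mp/n)$. Whether this gain is accessible changes at $m=(n/p)^{3/2}$. Below that value, a bounded number of multiplications by the design matrix achieve it. Above it, $p/\log^2n$ multiplications give no polynomial gain. Moreover, Gibbs samplers that start from the prior and draw the fixed effects from a normal conditional then miss the gain for $e^p$ steps, even if the subclusters are sampled exactly.

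**1. Introduction.** The linear Dirichlet random effects model is

$$
(1)\qquad Y=X\beta+\psi+\sigma e,\qquad \psi_i\mid G\overset{\text{iid}}{\sim}G,\qquad G\sim\mathcal{DP}(m,N(0,\tau^2)),
$$

where $X$ is $n\times p$ and $e\sim N(0,I_n)$. Ties among the $\psi_i$ divide the sample into subclusters. Thus $\psi=A\eta$, where $A$ is the membership matrix and $\eta$ lists the distinct values.

Kyung, Gill and Casella (2010) studied this model because it promises more precise fixed effects than normal random effects do. They observed shorter credible intervals in an application, investigated the precision $m$, and sought a faster Gibbs sampler by improving the update of $A$. Their paper raises two questions. How much accuracy does the Dirichlet process add, and does a good sampler for the subclusters deliver it?

We study these questions for a Gaussian design and a flat prior on $\beta$, when the data follow (1) and $p$, $m$ and $\tau/\sigma$ are powers of $n$. Take $\sigma=1$, put $\tau_*=\max(m^{1/3},mp/n)$, and read $\ll$ as "smaller by a power of $n$." Up to factors $n^{o(1)}$, there are three phases.

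| Phase | Posterior radius for $\beta$ | Computation |
|---|---|---|
| $\tau\ll\tau_*$ | $\tau\sqrt{p/n}$ | Least squares has this rate |
| $\tau\gg\tau_*$, $m\ll(n/p)^{3/2}$ | $\sqrt{(1+m/\tau)p/n}$ | Attained with $O(1)$ multiplications by $X$ and $X'$ |
| $\tau\gg\tau_*$, $m\gg(n/p)^{3/2}$ | $\sqrt{(1+m/\tau)p/n}$ | The error is at least $\tau\sqrt{p/n}$ after $p/\log^2n$ multiplications, and throughout $e^p$ steps of the samplers in Section 4 |

For example, let $p=m=\tau=n^{2/3}$. The posterior is then more accurate than least squares by a factor $n^{2/3+o(1)}$. A Gibbs sampler started from the prior gains no power of $n$ in $\exp(n^{2/3})$ iterations. The obstacle lies in $\beta$, so no improvement of the subcluster update removes it.

1.1. *Background.* The Dirichlet process is due to Ferguson (1973) and its urn representation to Blackwell and MacQueen (1973). Neal (2000) describes the standard samplers. Kyung, Gill and Casella (2009) compare posterior variances under Dirichlet and normal random effects. For a fixed number of parameters, adaptation to an unknown error law goes back to Bickel (1982) and earlier work. Chae, Kim and Kleijn (2019) and Franssen, Nguyen and van der Vaart (2024) prove Bayesian efficiency theorems with Dirichlet mixture priors.

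On computation for mixtures, Tosh and Dasgupta (2014) construct data sets on which a Gibbs sampler is slow. Mou et al. (2019) sample a symmetric two-component power posterior in polynomial time. Ascolani, Manildo and Zanella (2026) accelerate the allocation step, and Franzolini and Gaffi (2026) bound the cost of slice sampling. These results concern the mixture itself, not its interaction with many fixed effects.

The closest work is on regression with $p$ proportional to $n$ and a fixed, known error law. Bean et al. (2013) express the best error of convex M-estimation through the Fisher information of a Gaussian smoothing of that law. Barbier et al. (2019) compute Bayes risks and exhibit phases in which message passing fails. Celentano, Montanari and Wu (2020) prove lower bounds for first-order methods with a bounded number of iterations. Here the error law is random and unknown, and it has structure on polynomially many scales. Our lower bound also allows nearly $p$ iterations.

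Several methods are borrowed. The posterior upper bound follows the testing scheme of Schwartz (1965), and our estimator iterates a sample-split one-step correction as in Bickel (1982). The trapping argument uses a free energy barrier, as in Ben Arous, Gheissari and Jagannath (2020) and Bandeira et al. (2023). Truncated likelihood ratios for matrix–vector queries were used by Simchowitz, El Alaoui and Recht (2018).

1.2. *Summary.* Section 2 states the assumptions. Section 3 finds the posterior radius, and Section 4 proves the lower bound for Gibbs samplers. Section 5 shows that $m=(n/p)^{3/2}$ is the threshold for algorithms that access $X$ through multiplications. Section 6 discusses the limits of the results, and three appendices contain technical proofs.

**2. Models and likelihoods.** The following assumptions hold throughout.

2.1. *Data and priors.* The entries of $X$ are independent $N(0,1)$ variables, independent of $(G,\psi,e)$. Its rows are $x_i'$. The data follow (1) with an arbitrary $\beta_0$ and

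$$
(2)\qquad p=\lfloor n^a\rfloor,\qquad m_0=n^b,\qquad \sigma_0=1,\qquad \tau_0=n^c,
$$

where $a,b\in(0,1)$ and $c>0$ are fixed. Probabilities include the draw of $G$.

The prior on $\beta$ is flat. The variances $\sigma^2$ and $\tau^2$ have independent inverse gamma priors with fixed parameters. The precision has any independent proper prior giving mass at least $e^{-p}$ to $[m_0,m_0+1]$. This allows a known precision, or a fixed density with a polynomial tail. The posterior is denoted by $\Pi$.

Least squares, which is also the posterior mean under normal random effects, has error of order $r_{\rm LS}=\tau_0\sqrt{p/n}$. Define

$$
(3)\qquad c_*=\max(b/3,\ a+b-1),\qquad
r_n=\begin{cases}r_{\rm LS},&c<c_*,\\ \sqrt{(1+m_0/\tau_0)\,p/n},&c>c_*.\end{cases}
$$

When $c>c_*$, the ratio $r_n/r_{\rm LS}$ tends to zero as a power of $n$.

2.2. *The marginal posterior.* In all proofs we divide $Y,\beta,\psi,\sigma,\tau$ by $\tau_0$. The true base measure is then $N(0,1)$, and the true error scale is $s=n^{-c}$. Write

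$$
m=m_0,\qquad \delta=p/n,\qquad \ell=\log n,\qquad \rho_*=r_n/\tau_0 .
$$

Thus $\rho_*^2=\delta s^2(1+ms)$ when $c>c_*$. Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

Let $\phi_r$ be the $N(0,r^2)$ density, let $f_r=G*\phi_r$, and write $f^n(z)=\prod_if(z_i)$. Given $G$, the entries of $Z=Y-X\beta_0$ are i.i.d. from $f_s$. Their marginal density is $\bar f=\phi_{\sqrt{1+s^2}}$.

Let $M_0$ be the true joint density of $Z$, and let $\bar M$ be the density of $\psi+\sigma e$ under the prior. The posterior density of $v=\beta_0-\beta$ is

$$
\bar M(Z+Xv)/D,\qquad D=\int\bar M(Z+Xv)\,dv .
$$

Let $\Omega$ be the event that the singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$ and

$$
n/2\le|Z|^2\le2n,\qquad |X'Z|^2\le4np,\qquad \max_i|Z_i|\le\ell-1 .
$$

It holds w.h.p., by standard Gaussian bounds and $\operatorname{Var}(|Z|^2/n)=O(1/m)$. On $\Omega$,

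$$
(4)\qquad n^{-Cp}M_0(Z)\le D\le n^{Cn}.
$$

For the upper bound, integrate out $v$ and use the prior moment $\mathrm E\sigma^{-(n-p)}\le n^{Cn}$.

For the lower bound, restrict the prior to $\sigma/s\in[1+1/n,1+2/n]$, $\tau\in[1,1+1/n]$ and precision in $[m,m+1]$. This set has mass at least $n^{-C}e^{-p}$. On it, each partition has at least $m/(m+n)$ times its true probability, and the density of $\eta$ is at least $e^{-1}$ times its true density. Also $\phi_\sigma^n(z+w)\ge e^{-3}\phi_s^n(z)$ whenever $|w|^2\le s^2/n$, because

$$
\frac{|z+w|^2}{\sigma^2}\le\frac{|z|^2}{s^2}+\frac{|w|^2}{\sigma^2-s^2}.
$$

Integrating over $|v|\le s/(2n)$ gives (4).

2.3. *Two elementary bounds.* For a bounded function $k$, the variable $\int k\,dG$ has variance $\operatorname{Var}k(\psi_1)/(m+1)$. For each integer $j\ge1$,

$$
(5)\qquad \mathrm E\Big(\int k\,dG-\mathrm Ek(\psi_1)\Big)^{2j}\le C_j\Big(\frac{\mathrm Ek(\psi_1)^2}{m}+\frac{\|k\|_\infty^2}{m^2}\Big)^j .
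$$

To see this, expand over the urn partitions of $2j$ draws. A partition with a singleton contributes zero, and a partition with $l$ blocks has probability at most $C_jm^{l-2j}$.

Next, let $f=F*\phi_r$ for any probability measure $F$. Then

$$
(6)\qquad |f^{(j)}(y)|/f(y)\le C_jr^{-j}\log^{j/2}\{1/(rf(y))\}.
$$

Indeed, write an observation from $f$ as $y=x+ru$, with $x\sim F$ and $u\sim N(0,1)$. Then $r^jf^{(j)}/f$ is the conditional mean of a polynomial of degree $j$ in $u$, while $\mathrm E(e^{u^2/2}\mid y)=1/(\sqrt{2\pi}\,rf(y))$. This device appears in Jiang and Zhang (2009).

**3. Estimating the fixed effects.** The posterior attains the best rate available to a statistician who is told $G$.

THEOREM 1. *Under the assumptions of Section 2.1, let $c\ne c_*$ and $\epsilon>0$.*

1. *For every $\beta_0$, $\Pi(n^{-\epsilon}r_n\le|\beta-\beta_0|\le n^\epsilon r_n)\to1$ in probability.*
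2. *Every estimator $\hat\beta$, possibly randomized and possibly using $G$, satisfies*
$$\inf_{|\beta_0|\le\tau_0}P(|\hat\beta-\beta_0|\le n^{-\epsilon}r_n)\to0 .$$

3.1. *An estimated score.* Ties can be exploited without being identified. Put $g(u)=ue^{-u^2/2}$. The following lemma is proved in Appendix A.

LEMMA 1. *Let $N\asymp n$, let $0<h\le m^{-1/3}$ be nonrandom, and put $B=(1+mh)/m^2$. Let $r\in[h,2h]$ be random, possibly dependent on $G$. Given $(G,r)$, let $W_1,\ldots,W_{2N}$ be i.i.d. from $f_r$, and set*

$$
S(y)=\frac1N\sum_{j>N}g\Big(\frac{y-W_j}{h}\Big).
$$

*For every $\epsilon>0$, w.h.p.*

$$
\frac hN\sum_{i\le N}S'(W_i)\ge\frac{n^{-\epsilon}}m,\qquad h\|S'\|_\infty\le n^\epsilon mB,
$$

*and both $N^{-1}\sum_{i\le N}(S^2+h^2S'^2)(W_i)$ and $\int(S^2+h^2S'^2)f_r$ are at most $n^\epsilon B$.*

Such a function gives a test of $\beta=\beta_0$ that is powerful whatever the errors are under the alternative.

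LEMMA 2. *Let $I\subset\{1,\ldots,n\}$, and let $S$ be a continuously differentiable function determined by $(Z_i)_{i\notin I}$. For positive constants $h,\alpha_1,\alpha_2$, let $\mathcal E$ be the event*

$$
h\sum_IS'(Z_i)\ge\alpha_1,\qquad \sum_I(S^2+h^2S'^2)(Z_i)\le\alpha_2,
$$

$$
h\|S'\|_\infty\le\frac{\alpha_2}{\alpha_1},\qquad \Big|\sum_Ix_iS(Z_i)\Big|^2\le2p\alpha_2 .
$$

*If $Z=R-Xv$ for fixed $R\in\mathbb R^n$ and $v\neq0$, then*

$$
P(\mathcal E)\le e^{p-\Lambda/8},\qquad \Lambda=\frac{\alpha_1^2}{\alpha_2}\min\Big(\frac{|v|^2}{h^2},1\Big).
$$

PROOF. Condition on the rows outside $I$. This fixes $S$, and we may assume the bound on $\|S'\|_\infty$. With $\rho=|v|$, we have $Z_i=R_i+\rho u_i$ for independent standard normal variables $u_i=-x_i'v/\rho$. Take

$$
t=\frac{\alpha_1}{2\alpha_2}\min(\rho/h,\ h/\rho).
$$

Then $t\rho|S'|\le1/2$, so $u\mapsto u+tS(R_i+\rho u)$ is an increasing bijection. A change of variables gives

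$$
\mathrm E\exp\sum_I\big[\log\{1+t\rho S'(Z_i)\}-tu_iS(Z_i)-\tfrac12t^2S(Z_i)^2\big]=1 .
$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, on $\mathcal E$ the exponent is at least

$$
\frac{t\rho}h\alpha_1-t^2\max\Big(\frac{\rho^2}{h^2},1\Big)\alpha_2-t\sqrt{2p\alpha_2}
\ \ge\ \frac\Lambda2-\frac\Lambda4-\sqrt{\frac{p\Lambda}2}\ \ge\ \frac\Lambda8-p .
$$

Markov's inequality completes the proof. $\square$

3.2. *The upper bound in Theorem 1.* We may take $\epsilon$ small. Suppose first that $c>c_*$. Then $s\le m^{-1/3}$ and $n^{2\epsilon}\rho_*\le s$. Apply Lemma 1 to the $Z_i$ with $h=r=s$ and $N=\lfloor n/2\rfloor$. In Lemma 2 take

$$
I=\{1,\ldots,N\},\qquad \alpha_1=Nn^{-\epsilon}/m,\qquad \alpha_2=Nn^\epsilon B .
$$

The event $\mathcal E$ holds w.h.p. under the true law. Its last condition follows from the independence of $X$ and $Z$. For $|v|\ge n^{2\epsilon}\rho_*$, we have $\Lambda\ge pn^\epsilon/3$.

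If $c<c_*$, take instead $S(z)=z$, $h=1$, $I=\{1,\ldots,n\}$, $\alpha_1=n$ and $\alpha_2=3n$. The same two conclusions hold.

Let $P_v$ be the law under which $R\sim\bar M$ is independent of $X$ and $Z=R-Xv$. By (4) and Fubini's theorem,

$$
\mathrm E\big[1_{\mathcal E\cap\Omega}\,\Pi(|v|\ge n^{2\epsilon}\rho_*)\big]\le n^{Cp}\int_{|v|\ge n^{2\epsilon}\rho_*}P_v(\mathcal E\cap\Omega)\,dv .
$$

By Lemma 2, the region $|v|\le n$ contributes at most $n^{Cp}\exp(-pn^\epsilon/24)$. For $|v|>n$, use $P_v(|Z|^2\le2n)\le(C/|v|)^n$. Both contributions tend to zero.

3.3. *The lower bounds in Theorem 1.* Write $\mathcal I(f)=\int f'^2/f$. Appendix B shows that

$$
(7)\qquad \mathrm E\,\mathrm{KL}(f_s\|\bar f)\le\frac{C\ell}{ms},\qquad
\mathrm E\,\mathcal I(f_s)\le\min\Big(\frac1{s^2},\ C+\frac{C\ell^3}{ms^3}\Big).
$$

Let $\beta_0$ be uniform on the sphere of radius $\rho=2n^{-\epsilon}\rho_*$. For any density $q$ determined by $G$, the mutual information between $\beta_0$ and $(X,Y,G)$ is at most

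$$
n\,\mathrm E\log\{f_s(Z_1)/q(Z_1+\rho u)\},
$$

where $u$ is an independent standard normal variable.

For $q=f_s*\phi_\rho$, this is at most $n\rho^2\mathrm E\mathcal I(f_s)/2$. Here we use de Bruijn's identity and the fact that convolution decreases Fisher information. By (7), the bound is $o(p)$ if $c>c_*$ or $c<b/3$.

For $q=\bar f$, the bound is at most $n\rho^2/2+Cn\ell/(ms)$. This is $o(p)$ if $c<a+b-1$. The information is therefore $o(p)$ in every case.

A ball of radius $\rho/2$ covers a fraction at most $e^{-p/C}$ of the sphere, so Fano's inequality proves part 2. A posterior draw is a randomized estimator. Because the prior on $\beta$ is flat, the law of its error does not depend on $\beta_0$. Part 2 thus gives the lower bound in part 1. $\square$

**4. Gibbs samplers for the model.** The state consists of $\beta,A,\eta,\sigma^2,\tau^2$ and the precision. Call a step *admissible* if it is of one of two kinds.

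1. It is any $\Pi$-invariant Markov kernel that leaves $\beta$ unchanged.
2. It redraws a block containing $\beta$ from its full conditional, and the conditional law of $\beta$ given the variables outside the block is log-concave.

The first kind includes urn updates, split–merge moves, parameter expansions and an exact draw of all other variables given $\beta$. The second includes the normal update of $\beta$, either given $\eta$ or jointly with $\eta$.

The chain starts from the following law $\nu$. Draw the precision, $\tau^2$, $A$ and $\eta$ from the prior. Then draw $(\beta,\sigma^2)$ from their conjugate conditional posterior.

THEOREM 2. *Under the assumptions of Section 2.1, suppose that $b>\frac32(1-a)$ and $c>c_*$. Start from $\nu$ and apply any sequence of admissible steps. The sequence may depend on the data, but not on the path of the chain.*

1. *For every $\epsilon>0$, w.h.p. $|\beta^{(t)}-\beta_0|\ge n^{-\epsilon}r_{\rm LS}$ for all $t\le e^p$.*
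2. *Given the data, the total variation distance between $\Pi$ and the law at time $t$ tends to one in probability, uniformly over $t\le e^p$.*
3. *If a sweep $K$ consists of a fixed number of admissible steps, then w.h.p. its operator norm on the mean-zero functions in $L^2(\Pi)$ is at least $1-e^{-p/2}$.*

4.1. *Smoothing hides the subclusters.* An error of length $\rho$ in $\beta$ adds $N(0,\rho^2)$ noise to each residual. When $b>\frac32(1-a)$, this noise erases the useful part of $G$ even for some $\rho$ well below the least squares error. For all sufficiently small $\epsilon>0$ and large $n$, the choice

$$
(8)\qquad \rho=n^{-\epsilon}\sqrt\delta\quad\text{satisfies}\quad \frac1{m\rho}\le n^{-\epsilon}\rho^2,\qquad n\rho^2=pn^{-2\epsilon}.
$$

Let $\mathcal F_\rho$ be the set of densities $F*\phi_\rho$, with $F$ an arbitrary probability measure. Appendix C.1 proves the following bound.

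LEMMA 3. *Under (8), w.h.p. $\sup_{f\in\mathcal F_\rho}f^n(Z)\le e^p\bar f^n(Z)$.*

4.2. *Proof of Theorem 2.* Take $\rho$ as in (8). Let $\mathcal H=\{\rho\le|v|<3\rho\}$, and let $\omega_p$ be the volume of the unit ball.

*The mass of the shell.* Fix $Z$ and $v\in\mathcal H$. The mean of $\bar M(Z+Xv)$ over $X$ is $(\bar M*\phi_{|v|}^n)(Z)$. This is a mixture of values $f^n(Z)$ with $f\in\mathcal F_\rho$. Lemma 3 and Markov's inequality show that, w.h.p.,

$$
(9)\qquad D\,\Pi(\mathcal H)\le ne^p\omega_p(3\rho)^p\bar f^n(Z).
$$

*The initial law.* Let $\psi=A\eta$ now denote the random effects in the state of the chain. Then $d\nu/d\Pi=D/w(\psi)$, where

$$
w(\psi)=\iint\phi_\sigma^n(Z+Xv-\psi)\,dv\,\pi(d\sigma)
$$

and $\pi$ is the prior on $\sigma$. Under $\nu$, the vector $\psi$ is independent of the data, and $\tau=O_P(s)$ in the rescaled units. Given $\tau$,

$$
\mathrm E|\psi|^2=n\tau^2,\qquad \mathrm E(Z'\psi)^2\le\tau^2(2n+n^2/m).
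$$

The hypotheses imply $s^2=o(\delta)$ and $1/m=o(\delta)$. Hence $|\psi|^2\le p$ and $|Z'\psi|\le p$ w.h.p. On $\Omega$, it follows that $|Z+Xv-\psi|^2\le|Z|^2+Cp$ for all $|v|\le\sqrt\delta$.

The prior gives mass at least $n^{-C}$ to $\sigma/\sqrt{1+s^2}\in[1,1+1/n]$. Therefore, w.h.p.,

$$
w(\psi)\ge w_0:=e^{-Cp}\omega_p\delta^{p/2}\bar f^n(Z).
$$

On the same event, the residual sum of squares of $Z-\psi$ regressed on $X$ is at least $n/3$. The initial $\sigma$ thus exceeds $1/2$ w.h.p. Given such a $\sigma$, the conditional covariance of $\beta$ is at least $I/(16n)$. The probability that $|v|<\rho$ initially is then at most $(Cn^{-\epsilon})^p$.

Let $\nu'$ be the restriction of $\nu$ to $\{w(\psi)\ge w_0,\ |v|\ge\rho\}$. Its mass tends to one in probability, and $\nu'\le L\Pi$ with $L=D/w_0$. By (4) and (9), w.h.p.,

$$
(10)\qquad L\,\Pi(\mathcal H)\le e^{Cp}n^{-\epsilon p},\qquad L\le n^{Cn}.
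$$

*Crossing the shell.* Every log-concave probability measure $q$ on $\mathbb R^p$ satisfies

$$
q(|v|>k\rho)\le q(|v|>\rho)^{(k+1)/2},\qquad k\ge1
$$

[Lovász and Simonovits (1993); see also Guédon (1999)]. Taking $k=3$ gives, for $q$ with a density,

$$
q(|v|\ge\rho)\,q(|v|<\rho)\le q(\mathcal H).
$$

Apply this to the conditional law in a step of the second kind, and average over the variables held fixed. In stationarity, the probability of moving from $\{|v|\ge\rho\}$ to $\{|v|<\rho\}$ in one step is at most $\Pi(\mathcal H)$. A step of the first kind never makes this move.

Invariance keeps the law started from $\nu'$ below $L\Pi$ at all times. The probability of an entrance by time $e^p$ is consequently at most $e^pL\Pi(\mathcal H)+o_P(1)$. This tends to zero by (10), which proves part 1. Part 2 follows from Theorem 1, since $r_n/r_{\rm LS}$ is polynomially small.

Finally, normalize $\nu'$. After $T$ sweeps, its total variation distance from $\Pi$ is at most $\|K\|^T\sqrt{2L}$. By part 2, that distance is at least $1/2$ for some $T\asymp e^p$. Thus $1-\|K\|\le Cn\ell e^{-p}$, which proves part 3. $\square$

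**5. Locating the threshold.** Theorem 2 concerns one initialization and one family of algorithms. We now allow any algorithm that knows $Y$ and accesses $X$ only through *products*. A product returns $Xv$ or $X'u$ for a vector chosen adaptively by the algorithm. Computation between products is unrestricted.

One product gives the residuals $Y-X\beta$, after which any subcluster calculation is free. The model therefore includes Gibbs, tempered, EM and variational iterations whose least squares steps are solved iteratively. Since $p$ products reveal all of $X$, no lower bound in this model can exceed $p$.

5.1. *Below the threshold.* Here each improvement in $\beta$ exposes enough additional structure in $G$ to permit another.

THEOREM 3. *Under the assumptions of Section 2.1, suppose that $b<\frac32(1-a)$ and $c\ne c_*$. There is a randomized estimator, tuned using $(a,b,c)$, that takes $O(1)$ products and $O(n^2)$ operations and satisfies*

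$$
\inf_{|\beta_0|\le\tau_0}P(|\hat\beta-\beta_0|\le n^\epsilon r_n)\to1\qquad\text{for every }\epsilon>0 .
$$

PROOF. On a block of $N\asymp n$ observations, $\hat\beta^{(0)}=N^{-1}\sum x_iY_i$ has mean squared error $O(\delta)$. This suffices if $c<c_*$.

Suppose $c>c_*$. Put $\kappa=(1-a-2b/3)/4>0$ and

$$
h_j=\max(m^{-1/3}n^{-(j-1)\kappa},\ s).
$$

Let $J$ be the first index with $h_J=s$. It does not depend on $n$. Divide the sample into $2J+1$ blocks of size $N=\lfloor n/(2J+1)\rfloor$, and use the first for $\hat\beta^{(0)}$. Its error is at most $h_1$ w.h.p.

At stage $j$, take two fresh blocks and form

$$
W_i=Y_i-x_i'\hat\beta^{(j-1)}+h_ju_i,
$$

where the $u_i$ are new standard normal variables. Construct $S$ from one block as in Lemma 1, with $h=h_j$. Summing over the other block, set

$$
\hat\beta^{(j)}=\hat\beta^{(j-1)}+\frac{\sum x_iS(W_i)}{\sum S'(W_i)} .
$$

This takes two products.

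Let $v=\beta_0-\hat\beta^{(j-1)}$, and suppose that $|v|\le h_j$. Given $G$ and the earlier stages, the $W_i$ are i.i.d. from $f_r$, where $r^2=s^2+|v|^2+h_j^2$. Lemma 1 therefore applies. We have

$$
\hat\beta^{(j)}-\beta_0=\frac{\sum\{x_iS(W_i)-vS'(W_i)\}}{\sum S'(W_i)} .
$$

Conditionally also on $S$, the terms in the numerator are independent, and Gaussian integration by parts shows that they are centered. Because $|S|\le1$, each has second moment at most

$$
4p\int(S^2+h_j^2S'^2)f_r+e^{-p/C}.
$$

Thus, w.h.p., the numerator has norm at most $n^\epsilon\sqrt{NpB}$ and the denominator is at least $Nn^{-\epsilon}/(mh_j)$. Hence

$$
|\hat\beta^{(j)}-\beta_0|\le Cn^{2\epsilon}h_j\sqrt{\delta(1+mh_j)} .
$$

Since $\delta(1+mh_j)\le2n^{-4\kappa}$, this is at most $h_{j+1}$ for small $\epsilon$ and large $n$, so the induction continues. At stage $J$, the bound is $Cn^{2\epsilon}\rho_*$. $\square$

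5.2. *Above the threshold.* An algorithm must now use nearly as many products as it takes to read the design.

THEOREM 4. *Under the assumptions of Section 2.1, suppose that $b>\frac32(1-a)$. Let $\hat\beta$ be computed by a randomized algorithm that is given $Y$ and $G$ and uses at most $p/\log^2n$ products. For every $\epsilon>0$,*

$$
\inf_{|\beta_0|\le\tau_0}P(|\hat\beta-\beta_0|\le n^{-\epsilon}r_{\rm LS})\to0 .
$$

The proof uses a uniform bound on the smoothed likelihood, established in Appendix C.2.

LEMMA 4. *Under (8), there is a nonrandom sequence $\epsilon_n\to0$ such that, w.h.p.,*

$$
\log\frac{f_r^n(Z+Xv-\rho\xi)}{\bar f^n(Z)}\le\epsilon_n(p+|\xi|^2),\qquad r^2=s^2+|v|^2,
$$

*simultaneously for all $\xi\in\mathbb R^n$ and all $v$ with $\rho/2\le|v|\le\rho$.*

PROOF OF THEOREM 4. Take $\rho$ as in (8), and let $\beta_0=\rho\theta$ with $\theta$ uniform on the unit sphere. Call the resulting joint law $P$.

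Modify the algorithm so that every product $X'u$ is immediately followed by $X(X'u)$, and so that its last product is $X\hat\beta$. There are then at most $3p/\ell^2$ products. By linearity, we may take the vectors $u$ to be orthonormal. Let $V_t\subset\mathbb R^p$ and $U_t\subset\mathbb R^n$ be the spans of the vectors multiplied by $X$ and by $X'$ in the first $t$ steps. Write $P_V$ for orthogonal projection on $V$.

It suffices to show that, w.h.p., none of the events

$$
\mathcal B_t=\{|P_{V_t}\theta|^2\le1/2<|P_{V_{t+1}}\theta|^2\}
$$

occurs. The output then has error at least $\rho/\sqrt2$, and $\epsilon$ can be taken arbitrarily small.

Let $Q$ make $\theta,G,X,Y$ independent, with $Y\sim\bar f^n$ and the other marginals unchanged. Then

$$
dP/dQ=f_s^n(Y-X\beta_0)/\bar f^n(Y).
$$

Let $\mathcal G_t$ be generated by $\theta,G,Y$, the random seed and the first $t$ answers. Note that $\mathcal B_t\in\mathcal G_t$.

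Drop the subscript $t$ from the spaces. Under $Q$, given $\mathcal G_t$, the block $P_{U^\perp}XP_{V^\perp}$ is standard Gaussian. This follows by induction, since each product reveals only one further row or column of that block, in bases determined by the past. Put

$$
v=P_{V^\perp}\beta_0,\qquad \xi=P_UXv/\rho,\qquad W=Y-XP_V\beta_0-\rho\xi .
$$

These vectors are $\mathcal G_t$-measurable, and $Y-X\beta_0=W-P_{U^\perp}Xv$.

With $r^2=s^2+|v|^2$, the density of $N(0,s^2I+|v|^2P_{U^\perp})$ is at most $(r/s)^{\dim U}\phi_r^n$. The likelihood ratio on $\mathcal G_t$ therefore satisfies

$$
L_t\le(r/s)^{\dim U}\,\frac{f_r^n(W)}{\bar f^n(Y)}\le e^{o(p)}\frac{f_r^n(W)}{\bar f^n(Y)} .
$$

Under $P$ we have $W=Z+Xv-\rho\xi$. On $\Omega$, also $|Y|^2\le|Z|^2+o(p)$. Let $\Omega'$ be the intersection of $\Omega$ with the event in Lemma 4. On $\mathcal B_t\cap\Omega'$, the $\mathcal G_t$-measurable inequality

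$$
L_t\le\exp\{o(p)+|\xi|^2/8\}
$$

holds, with the $o(p)$ term uniform in $t$. A change of measure and the Cauchy–Schwarz inequality give

$$
P(\mathcal B_t\cap\Omega')\le e^{o(p)}\big(\mathrm E_Qe^{|\xi|^2/4}\big)^{1/2}Q(\mathcal B_t)^{1/2}.
$$

For each $u$ used before step $t$, the modification ensures that $X'u\in V_t$, so $u'Xv=0$. Thus $\xi=0$ unless step $t$ is a product $X'u$. In that case $|\xi|=|u'Xv|/\rho$. Given $\mathcal G_{t-1}$, the variable $u'Xv/\rho$ is centered normal under $Q$, with variance at most one. Hence $\mathrm E_Qe^{|\xi|^2/4}\le\sqrt2$.

Finally, under $Q$ the space $V_{t+1}$ is independent of $\theta$ and has dimension $o(p)$. So $Q(\mathcal B_t)\le e^{-p/C}$. Summing over $t$ completes the proof. $\square$

**6. Discussion.** The exponent $3/2$ has a short heuristic explanation. After smoothing at a scale $\rho\gg1/m$, the random effects law has Fisher information of about $1+1/(m\rho^3)$. An iteration stalls when its error reproduces itself, as in the fixed-point equation of Bean et al. (2013). Here that equation reads

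$$
\rho^2+\frac1{m\rho}\approx\frac pn .
$$

The left side has minimum of order $m^{-2/3}$. A fixed point near the least squares error thus appears when $m$ exceeds $(n/p)^{3/2}$. The posterior compares this fixed point with the accurate solution by total mass, whereas a sampler must travel from one to the other.

Kyung, Gill and Casella (2010) approach convergence through the chain on subclusters. Theorem 2 shows the limit of that approach when covariates are numerous: the subcluster step can be perfect while the whole chain takes $e^p$ steps. The regime is nonempty whenever $a>1/3$.

Several things are not proved here. Theorem 3 gives an estimator, and does not show that a Gibbs sampler mixes rapidly below the threshold. Theorem 4 restricts access to $X$, and does not rule out every polynomial-time algorithm. The results concern Euclidean error rather than coverage of individual intervals. They leave open the boundary exponents, the factors $n^{o(1)}$, non-Gaussian designs and the probit model.

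## APPENDIX A: THE ESTIMATED SCORE

We prove Lemma 1, taking $\epsilon$ small. The inequality $\phi_r\le2\phi_{2h}$ allows us to remove the dependence of $r$ on $G$.

**A.1. Second moments.** For $\gamma=g$ or $g'$, put

$$
T_1=\int\Big\{\int\gamma\Big(\frac{y-w}h\Big)f_r(w)\,dw\Big\}^2f_r(y)\,dy,\qquad
T_2=\iint\gamma\Big(\frac{y-w}h\Big)^2f_r(y)f_r(w)\,dy\,dw .
$$

Jensen's inequality and Gaussian domination give

$$
\mathrm ET_1\le2\,\mathrm E\Big[\gamma\Big(\frac{\psi_1-\psi_2}h+\sqrt8u\Big)\gamma\Big(\frac{\psi_1-\psi_3}h+\sqrt8u\Big)\Big],
$$

where $u$ is an independent standard normal variable. Since $\int\gamma=0$, uniformly in $y$,

$$
|\mathrm E\gamma((y-\psi_1)/h)|\le Ch^2,\qquad \mathrm E|\gamma((y-\psi_1)/h)|\le Ch .
$$

The urn partitions with three, two and one blocks therefore contribute at most $Ch^4$, $Ch/m$ and $C/m^2$. As $h^3\le1/m$, we obtain $\mathrm ET_1\le CB$. Two draws similarly give $\mathrm ET_2\le C(h+1/m)=CmB$.

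Since $m\le N$ for large $n$, it follows that $\mathrm E\int(S^2+h^2S'^2)f_r\le CB$. Markov's inequality gives the last two claims of the lemma.

**A.2. The mean derivative.** The two-sample average $(h/N)\sum_{i\le N}S'(W_i)$ has conditional variance at most $2T_1/N+T_2/N^2$. The expectation of this bound is at most $CB/N\le Cn^{b-1}/m^2$.

Let $\widehat G$ be the characteristic function of $G$. Because $g'(x)=\int t^2\phi_1(t)e^{itx}dt$, the conditional mean of the average is

$$
\lambda=\int t^2\phi_1(t)e^{-t^2r^2/h^2}|\widehat G(t/h)|^2dt\ \ge\ C^{-1}\int_1^2|\widehat G(t/h)|^2dt .
$$

Write $G=\Gamma/\Gamma(\mathbb R)$ for a gamma process $\Gamma$, so that $\Gamma(\mathbb R)\le2m$ w.h.p. The $j$th cumulant of $\int\cos(\omega x)\Gamma(dx)$ is $m(j-1)!\,\mathrm E\cos^j(\omega\psi_1)$. Its variance lies in $[m/2,m]$, and after standardization it is asymptotically normal, uniformly in $\omega$. Consequently,

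$$
\sup_\omega P\big(|\widehat G(\omega)|^2<n^{-\epsilon/2}/m\big)\to0 .
$$

By Fubini's theorem and Markov's inequality, $\lambda\ge n^{-\epsilon/2}/(Cm)$ w.h.p. Chebyshev's inequality now proves the first claim.

**A.3. The supremum.** Partition the line into cells of length $h$. Let $P_J$ be the fraction of $W_{N+1},\ldots,W_{2N}$ in cell $J$. Then $h\|S'\|_\infty\le C\max_JP_J$.

The quantity $\mathrm E\sum_JP_J^{k+1}$ is the probability that $k+1$ observations, chosen with replacement, share a cell. We may replace $r$ by $2h$ at the cost of a factor $2^{k+1}$. Each observation after the first must repeat an index, repeat an atom, or land in the given cell from a fresh atom. Thus

$$
\mathrm E\sum_JP_J^{k+1}\le C_k(h+1/m)^k=C_k(mB)^k .
$$

Since $mB\ge1/n$, Markov's inequality with a large fixed $k$ gives $\max_JP_J\le n^{\epsilon/2}mB$ w.h.p. $\square$

## APPENDIX B: INFORMATION BOUNDS

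We prove (7), writing $f=f_s$. For $j=0,1$, we have $(\phi_s^{(j)})^2\le Cs^{-2j-1}\phi_s$. Hence

$$
\mathrm Ef^{(j)}=\bar f^{(j)},\qquad \operatorname{Var}f^{(j)}(y)\le\frac{C\bar f(y)}{ms^{2j+1}} .
$$

On $[-\ell,\ell]$, use $f\log(f/\bar f)-f+\bar f\le(f-\bar f)^2/\bar f$. The expected integral is at most $C\ell/(ms)$. Outside that interval, $f\le1/s$ makes the expected integral smaller than any power of $1/n$. This proves the first bound.

Convolution decreases Fisher information, so $\mathcal I(f)\le s^{-2}$. On $[-\ell,\ell]$, the set where $f\ge\bar f/2$ contributes to $\mathrm E\mathcal I(f)$ at most

$$
2\int_{-\ell}^\ell\mathrm Ef'^2/\bar f\le C+\frac{C\ell}{ms^3}.
$$

By (6), $f'^2/f\le Cs^{-2}f\log\{1/(sf)\}$. If $|y|\le\ell$ and $f(y)<\bar f(y)/2$, this is at most $Cs^{-2}\ell^2\bar f(y)$. That event has probability at most $C/(ms\bar f(y))$, so these points contribute at most $C\ell^3/(ms^3)$.

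For $|y|>\ell$, concavity bounds the expectation of $f'^2/f$ by $Cs^{-2}\bar f\log\{1/(s\bar f)\}$. Its integral is negligible. $\square$

## APPENDIX C: PROPERTIES OF THE SMOOTHED LIKELIHOOD

**C.1. Proof of Lemma 3.** Since $\bar f\in\mathcal F_\rho$, we may replace $f$ by $(1-1/n)f+\bar f/n$. This loses at most a constant factor in $f^n(Z)$. Put $H=\log(f/\bar f)$. Then $H\ge-\ell$, and (6) gives $|H^{(k)}|\le C_k(\ell/\rho)^k$ on $[-\ell,\ell]$.

Fix an integer $k>2/\epsilon$. Choose a bounded signed kernel $K$ on $[-1,1]$ with integral one and with vanishing moments of orders $1,\ldots,k-1$. Set

$$
w=n^{-\epsilon}\rho,\qquad \hat f(y)=\frac1{nw}\sum_iK\Big(\frac{y-Z_i}w\Big).
$$

On $\Omega$, Taylor's theorem gives $n^{-1}\sum_iH(Z_i)\le1/n+\int_{-\ell}^\ell H\hat f$, uniformly in $f$.

Because $H\ge-\ell$, we have $H\le e^H-1-H^2/(2+\ell)$. It follows that

$$
\int_{-\ell}^\ell H\bar f\le\frac1n-\frac1{2+\ell}\int_{-\ell}^\ell H^2\bar f .
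$$

Adding $\int_{-\ell}^\ell H(\hat f-\bar f)$ and completing the square yields

$$
(11)\qquad \sum_iH(Z_i)\le2+Cn\ell\int_{-\ell}^\ell\frac{(\hat f-\bar f)^2}{\bar f}.
$$

The right side does not depend on $f$. On $[-\ell,\ell]$, the bias of $\hat f$ is at most $\bar f/n$. Two random effects are tied with probability $1/(m+1)$, so

$$
\operatorname{Var}\hat f(y)\le C\Big(\frac1n+\frac1m\Big)\frac{\bar f(y)}w .
$$

By (8), the right side of (11) has expectation at most $2+Cn\ell^2/(mw)=o(p)$. Markov's inequality proves the lemma. $\square$

**C.2. Proof of Lemma 4.** Work on $\Omega$.

*Discretization.* There is a set $\mathcal N$ of at most $n^{Cp}$ vectors, having $O(n)$ distinct lengths, with the following property. Each $v$ in the lemma has a $v'\in\mathcal N$ with $|v|\le|v'|\le\rho$ and $|v-v'|\le\rho/n$. The corresponding densities satisfy $f_r\le(1+2/n)f_{r'}$. Absorbing $X(v-v')$ changes $\xi$ by at most one in norm. It is therefore enough to treat $v\in\mathcal N$.

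*An envelope.* Define $R>0$ by $\bar f(R)=n^\epsilon\rho^2$, so that $R=O(\sqrt\ell)$. Put $d=f_r/\bar f-1$. We claim that, w.h.p., for all the relevant $r$,

$$
(12)\qquad |d(y)|+\rho|d'(y)|\le\rho/\sqrt{\bar f(y)}\le n^{-\epsilon/2},\qquad |y|\le R .
$$

On this interval, $\mathrm Ed$ and its derivative are $O(\rho^2\ell)$. Apply (5) to $k=\rho^j\phi_r^{(j)}(y-\cdot)$ for $j=0,1$. By (8), the expression in parentheses in (5) is at most

$$
\frac{C\bar f(y)}{m\rho}+\frac C{(m\rho)^2}\le Cn^{-\epsilon}\rho^2\bar f(y).
$$

Thus $\rho^j|f_r^{(j)}(y)-\mathrm Ef_r^{(j)}(y)|\le n^{-\epsilon/4}\rho\sqrt{\bar f(y)}$, except with probability smaller than any power of $1/n$. These functions have polynomially bounded derivatives. A union bound over a polynomially fine grid proves (12).

*The main term.* Condition on a $G$ satisfying (12), and fix $v\in\mathcal N$. The variables $Z_i+x_i'v$ are i.i.d. from $f_r$. For $d_R=d\,1_{[-R,R]}$,

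$$
\int d_Rf_r\le\int_{-R}^Rd^2\bar f+\int_{|y|>R}\bar f\le Cn^\epsilon\rho^2,\qquad \int d_R^2f_r\le4R\rho^2 .
$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$
\mathrm E\exp\Big\{n^{\epsilon/2}\sum_id_R(Z_i+x_i'v)\Big\}\le e^{o(p)} .
$$

A union bound shows that, w.h.p.,

$$
(13)\qquad \max_{v\in\mathcal N}\sum_id_R(Z_i+x_i'v)\le pn^{-\epsilon/4}.
$$

*The remaining terms.* Markov's inequality also gives, w.h.p.,

$$
(14)\qquad \#\{i:|Z_i|>R-2\}\le pn^{-\epsilon/2},\qquad \sum_{i:|Z_i|\le R}\frac{\rho^2}{\bar f(Z_i)}\le pn^{-\epsilon}.
$$

Put $W=Z+Xv-\rho\xi$. Call $i$ regular if $|Z_i|\le R-2$, $|x_i'v|\le1$ and $\rho|\xi_i|\le1$. The number of other indices is at most

$$
pn^{-\epsilon/2}+4n\rho^2+\rho^2|\xi|^2 .
$$

Each of them satisfies $\log(f_r/\bar f)(W_i)\le C\{\ell^2+(x_i'v)^2+\rho^2\xi_i^2\}$. Their total contribution is $o(p+|\xi|^2)$, and so is the effect of removing them from (13).

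For a regular index, $\bar f$ changes by a factor $n^{o(1)}$ within distance two of $Z_i$. By (12),

$$
\log(f_r/\bar f)(W_i)\le d(W_i)\le d_R(Z_i+x_i'v)+n^{o(1)}\frac{\rho|\xi_i|}{\sqrt{\bar f(Z_i)}} .
$$

Equations (13) and (14) and the Cauchy–Schwarz inequality bound the sum over regular indices by $o(p+|\xi|^2)$. Finally,

$$
\log\frac{\bar f^n(W)}{\bar f^n(Z)}\le|Z'(W-Z)|\le\rho|X'Z|+\rho|Z||\xi|=o(p+|\xi|^2).
$$

All these bounds are uniform in $v$ and $\xi$. Adding them proves the lemma. $\square$
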